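# Greedy Margin Based Feature Selection - Lower Bounds with Sixteen Examples or Binary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin based feature selection scores a set of features by the nearest neighbor margins it induces on a sample. The *G-flip* algorithm adds and removes single features until this score stops improving. In this paper we study its worst case, assuming that scores are compared exactly. With only sixteen examples, having $N$ features of $b$ bits each, every run can take $2^{\Omega(\min(N,b))}$ epochs. For $b\ge\log_2N$ this exponent is optimal up to a constant factor. With sixteen examples and unrestricted precision, finding any locally optimal feature set is PLS-complete. We also construct samples of polynomial size with 0/1 features, with repeated points allowed, on which every run takes $2^{\Omega(N)}$ epochs. On such data, finding a local optimum is PLS-hard under non-uniform reductions. All the constructions have two classes.

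## 1. Introduction

A feature selection method usually has two parts: a score for sets of features, and a search for a set with a high score. There are too many sets to try them all, so the search often settles for a set that no single addition or removal improves. This compromise is useful only if such a set is easy to find.

Gilad-Bachrach, Navot and Tishby (2004) proposed to score a set by the sum of the leave-one-out margins of the nearest neighbor rule. They gave two algorithms for this score. *Simba* runs gradient ascent on feature weights and is related to *Relief* (Kira & Rendell, 1992). *G-flip* is a local search over sets and has no parameters. The authors showed that *G-flip* terminates because there are finitely many sets, which gives a bound of $2^N$ epochs for $N$ features. Their experiments never needed as many as 20 epochs.

A gap of this kind is familiar in local search (Johnson et al., 1988). Single flips can take exponential time for weighted Max-Cut (Schäffer & Yannakakis, 1991) and for binary quadratic functions (Papp, 2007). Finding a local maximum cut is complete for the class PLS even at degree five (Elsässer & Tscheuschner, 2011). Closer to learning, Lloyd's method can take exponential time in the plane (Vattani, 2011), and flip search is PLS-hard for $k$-means and Euclidean Max-Cut (Manthey et al., 2024).

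Two common settings give reason to hope that *G-flip* behaves better. The first is a small sample with many features, as in gene expression data. For a fixed sample size, the score is one fixed function of a constant number of linear forms, namely the squared distances. The second is binary data. Here the input contains no large numbers and the score has polynomial range, whereas the usual lower bounds rely on exponentially large weights.

In this paper we show that the exponential bound is essentially right in both settings. Sixteen examples are enough to make *G-flip* simulate any polynomial space computation. With binary features, the square roots in the distances can take the place of large weights. Both results hold from the algorithm's own starting point, the empty set, and for every order in which it scans the features. If the sample size and the precision are both bounded, the running time is polynomial. We know of no earlier superpolynomial lower bound for *G-flip*, even without these restrictions.

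Section 2 recalls the score and the algorithm. Section 3 presents the two constructions, and section 4 gives the resulting bounds. Section 5 lists open questions. The proofs are in appendix A.

## 2. Margins and Local Search

### 2.1. The Evaluation Function

A sample is a list of $m$ examples $x_1,\dots,x_m\in\mathbb R^N$ with labels in $\{+,-\}$, in which each label occurs at least twice. The same point may be listed several times, with either label. The sample has *$b$-bit entries* if all coordinates are in $\{0,\dots,2^b-1\}$, and it is *binary* if $b=1$. We write $\|\cdot\|_F$ for the Euclidean norm on the features in $F$, and we identify sets with their indicator vectors.

**Definition 1** (Gilad-Bachrach et al., 2004) *The evaluation function is*

$$e(F)=\frac12\sum_{k=1}^m\Big(\|x_k-\mathbf{nearmiss}(x_k)\|_F-\|x_k-\mathbf{nearhit}(x_k)\|_F\Big).\tag{1}$$

*Here $\mathbf{nearhit}(x_k)$ and $\mathbf{nearmiss}(x_k)$ are the closest other examples, under $\|\cdot\|_F$, with the same label and with the opposite label. For a weight vector $w$, the value $e(w)$ is defined in the same way from the norm $(\sum_i w_i^2x_i^2)^{1/2}$.*

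### 2.2. The G-flip Algorithm

*G-flip* starts from $F=\emptyset$. In each *epoch* it scans the features in a random order, and adds or removes the current feature if this strictly increases $e$. It stops after an epoch with no change. Throughout the paper, comparisons are exact.

**Definition 2** *A* flip *adds or removes one element. For a given set function, a set is* stable *if no flip strictly increases the function. An* ascent *is a sequence of flips, each of which strictly increases the function. It is* maximal *if it ends at a stable set.*

Every run of *G-flip* traces a maximal ascent of $e$ from $\emptyset$, and flips each feature at most once per epoch.

The class PLS (Johnson et al., 1988) consists of the local search problems in which an initial solution, the value of a solution, and a better neighbor (if there is one) can be computed in polynomial time. A polynomial time algorithm for a PLS-complete problem would find local optima for all of them.

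## 3. Constructions

### 3.1. Sixteen Examples

We use the following labels and an auxiliary vector $\xi$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| label | + | + | + | + | + | + | − | + | − | + | − | − | − | − | − | − |
| $\xi_k$ | 3 | 2 | 3 | 2 | 1 | 0 | 1 | 0 | 1 | 0 | 1 | 0 | 1 | 2 | 3 | 2 |

One large feature puts example $k$ near position $k$ on a line. The other features are tiny and nearly parallel to $\xi$, and they decide ties between nearest neighbors. A tie between hits adds an absolute value to the score, and a tie between misses subtracts one. This lets us represent any function of the form

$$f(z)=L_0(z)+\sum_{j=1}^{8}|L_j(z)|-\sum_{j=9}^{12}|L_j(z)|,\qquad z\in\{0,1\}^n,\tag{2}$$

where the $L_j$ are affine functions with integer coefficients.

**Lemma 1** *Given $f$ as in (2), one can compute in polynomial time an integer sample with the sixteen labels above and features $0,1,\dots,n$, such that for all $F,F'\subseteq\{1,\dots,n\}$:*

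1. *$e(\{i\})<0$ for every $i\ge1$;*
2. *$e(F)<e(F\cup\{0\})$;*
3. *$f(F)<f(F')$ implies $e(F\cup\{0\})<e(F'\cup\{0\})$.*

*If the coefficients of $f$ have $\ell$ bits, the entries have $O(\ell+\log n)$ bits.*

Next we show that twelve absolute values can drive a computation.

**Definition 3** *A* program *on $n\ge2$ bits consists of an integer matrix $A$ with pairwise linearly independent columns $A_1,\dots,A_n$, a vector $c\in\mathbb Z^n$, and a directed graph on a finite set $Q$ of states. Each state $q$ has an integer* signature *vector $d(q)$, an* address *$i(q)\in\{1,\dots,n\}$, and at most one outgoing arc with each label $\beta\in\{0,1\}$. An arc from $q$ to $q'$ with label $\beta$ must satisfy*

$$d(q')=d(q)+(1-2\beta)A_{i(q)}.$$

*Its* gain *is $(1-2\beta)c_{i(q)}$. Every directed cycle must have positive total gain.*

*A* configuration *is a pair $(q,z)$ with $z\in\{0,1\}^n$ and $Az=d(q)$. A step follows the arc labeled $z_{i(q)}$ and toggles that bit. If there is no such arc, the configuration is* terminal. *One configuration is designated as the start.*

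**Lemma 2** *From a program one can compute in polynomial time a function $f$ of the form (2), with one variable for each bit, one for each state, and two for each arc. Encode $(q,z)$ by the bits $z$, a one at state $q$ and zeros elsewhere, and then complement coordinates so that the start becomes $0$. Then:*

1. *Every stable point of $f$ encodes a terminal configuration.*
2. *The run from the start is finite. If it has $T$ steps, there is an ascent of $7T$ flips from $0$ to the encoding of its last configuration. At each point of this ascent, every flip other than the next one strictly decreases $f$.*

*Suppose $A$ has $r$ rows of bounded $\ell_1$ norm and the signatures have bounded entries. Then the coefficients of $f$ have $O(r+n+|Q|+\log(1+\|c\|_\infty))$ bits.*

The proof uses two classical devices: packing many equations into the digits of one, as in the knapsack reduction of Karp (1972), and sending invalid points back to the start, as in Johnson et al. (1988). The additional step is to divide the valid points into four classes, each described by a single equation.

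### 3.2. Binary Features

With binary data, all squared distances are integers of size at most $N$. Fine scales can still arise from cancellation between their square roots. Let

$$\theta_k=\sqrt{k+1}-\sqrt k .$$

It is folklore that the pigeonhole principle gives one exponentially small combination of such numbers. We need a long sequence of separated scales.

**Lemma 3** *For integers $n\ge1$ and $R\ge2$ there are positive numbers $\omega_j=\sum_{k=1}^{4n}c_{jk}\theta_k$, $j=1,\dots,n$, with integer coefficients $|c_{jk}|<R$, such that $\omega_{j+1}>R\,\omega_j$ for all $j<n$.*

A *subcube indicator* on a set $X$ is a function $F\mapsto\mathbf 1[T\subseteq F,\ U\cap F=\emptyset]$ with $T,U\subseteq X$.

**Lemma 4** *Let $\omega_1,\dots,\omega_n$ be as in lemma 3, and let each of $g_1,\dots,g_n$ be a sum of at most $s$ subcube indicators on $X$. There is a binary sample of size $\mathrm{poly}(n,s,R,|X|)$, whose features are $X$ and a further set $Z$ of size $O(n+\log(sR|X|))$, such that:*

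1. *$e(Z\cup F)=\mathrm{const}+\sum_j\omega_jg_j(F)$ for $F\subseteq X$;*
2. *every stable set contains $Z$, and no improving flip from a superset of $Z$ removes a feature of $Z$;*
3. *every maximal ascent from $\emptyset$ passes through the set $Z$.*

*The sample can be computed in polynomial time from the $g_j$ and a table of polynomial size that depends only on $n,s,R,|X|$.*

## 4. Theoretical Analysis

We start with the upper bounds against which the lower bounds should be read.

**Proposition 1** *Consider samples of $m$ examples with $N$ features and $b$-bit entries.*

1. *G-flip stops within $\min\{2^N,(N4^b)^{2m}\}$ epochs.*
2. *If $b=1$ and the distances in (1) are replaced by their squares, G-flip makes at most $mN$ flips.*
3. *For fixed $m$, the value $\max_{w\in[0,1]^N}e(w)$ can be computed to within $2^{-L}$ in time polynomial in $N$, $b$ and $L$.*

The first main theorem concerns small samples.

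**Theorem 1** *For integer samples with eight examples in each of two classes, the following hold.*

1. *There is an absolute constant $c_0>0$ such that, whenever $\min(N,b)$ is large enough, some sample with $N$ features and $b$-bit entries makes every run of G-flip last at least $2^{c_0\min(N,b)}$ epochs.*
2. *With entries of unrestricted length, finding a stable set of $e$ is PLS-complete.*
3. *With entries of unrestricted length, it is PSPACE-hard to decide whether the output of G-flip contains a given feature, even on samples where all runs have the same output.*

For $m=16$ and $b\ge\log_2N$, proposition 1 gives at most $2^{\min(N,96b)}$ epochs. In this range the worst case is therefore $2^{\Theta(\min(N,b))}$.

Part 2 applies to every search method. Together with proposition 1, it also separates selecting features from weighting them. On sixteen examples, the global maximum of the weighted score can be approximated to high precision in polynomial time. A local maximum over sets cannot be found in polynomial time unless this is possible for all of PLS.

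The second main theorem concerns binary data.

**Theorem 2** *For two-class binary samples, with repeated points allowed, the following hold.*

1. *For every large $N$ there is a sample with $N$ features and $\mathrm{poly}(N)$ examples on which every run of G-flip lasts $2^{\Omega(N)}$ epochs.*
2. *If a stable set of $e$ can always be found in polynomial time, then every problem in PLS can be solved by circuits of polynomial size.*

By part 2 of proposition 1, these long runs disappear if the score uses squared distances, as the update of *Relief* does. Theorem 2 is non-uniform because lemma 3 proves that its coefficients exist but gives no efficient way to find them.

## 5. Summary and Further Research Directions

We have shown that the finiteness argument for *G-flip* gives the right exponent, up to a constant factor. This remains true with sixteen examples, and it remains true with binary features. Bounding both the sample size and the precision gives a polynomial bound.

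These are worst-case results, and they do not contradict the fast convergence seen in experiments. Most flips in our constructions have exponentially small gain relative to the diameter $D$ of the sample. A version of *G-flip* that accepts only gains of at least $\tau$ makes at most $mD/(2\tau)$ flips, since $e\le mD/2$. That version has a parameter, and its output need not be stable.

Several questions remain. The score is defined from four examples on, and we do not know whether sixteen can be lowered to four. An efficient construction in lemma 3 would make theorem 2 uniform. Finally, a smoothed analysis might explain the short runs observed on real data.

## A. Complementary Proofs

### A.1. The Lemmas for Sixteen Examples

**Proof (of lemma 1):** Put example $k$ at position $k$. The sets of nearest misses and nearest hits are then as follows.

| $k$ | $\mathrm{Miss}(k)$ | $\mathrm{Hit}(k)$ |
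|---|---|---|
| $1,\dots,6$ | $\{7\}$ | $\{k-1,k+1\}\cap[1,6]$ |
| $7,\dots,10$ | $\{k-1,k+1\}$ | $\{k-2,k+2\}\cap[6,11]$ |
| $11,\dots,16$ | $\{10\}$ | $\{k-1,k+1\}\cap[11,16]$ |

The score is $\frac12(21+4+21-6-8-6)=13$. For a symmetric array $\delta$ define

$$\Phi(\delta)=\sum_{k=1}^{16}\Big(\min_{l\in \mathrm{Miss}(k)}\frac{\delta_{kl}}{|k-l|}-\min_{l\in \mathrm{Hit}(k)}\frac{\delta_{kl}}{|k-l|}\Big).$$

This function is Lipschitz and positively homogeneous. Suppose the squared distances are $(k-l)^2+\delta_{kl}$, with $\|\delta\|_\infty$ below an absolute constant. Then the nearest neighbors stay in the listed sets, and expanding the square roots gives

$$e=13+\tfrac14\Phi(\delta)+O(\|\delta\|_\infty^2).\tag{3}$$

We use three properties of $\xi$.

*(a) The single feature $\xi$ has score $-3/2$.* Each value $0,1,2,3$ occurs with both labels, so all miss distances vanish. The hit distance is $1$ for examples $5,12,15$ and $0$ for the others.

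*(b) Let $\Xi_{kl}=(\xi_k-\xi_l)^2$. Then $\Phi(t\Xi+\delta)=\Phi(\delta)$ for all $t$ and $\delta$.* Indeed, $\Xi_{k,k+1}=1$ for all $k$, and $\Xi_{kl}=0$ for $7\le k\le10$ and $l\in\mathrm{Hit}(k)$. So $\Xi$ is constant within each minimum, which gives $\Phi(t\Xi+\delta)=t\Phi(\Xi)+\Phi(\delta)$. Moreover,

$$\Phi(\Xi)=\Big(1+0+\tfrac13+\tfrac44+\tfrac15+\tfrac46\Big)+4+\Big(1+0+\tfrac13+\tfrac44+\tfrac95+\tfrac46\Big)-12=0 .$$

For the third property, let $\Gamma(u)_{kl}=(\xi_k-\xi_l)(u_k-u_l)$ for $u\in\mathbb R^{16}$. Put $J_+=\{2,3,4,5,12,13,14,15\}$ and $J_-=\{7,8,9,10\}$. For $k\in J_+\cup J_-$ let

$$h_k(u)=\Gamma(u)_{k,k+1}-\Gamma(u)_{k-1,k}.$$

Let $\lambda(u)$ be the linear function obtained from $\Phi(\Gamma(u))$ by replacing each minimum with the average of its terms.

*(c) The twelve functions $h_k$ and the function $\lambda$ are linearly independent.* The last coordinate on which $h_k$ depends is $u_{k+1}$, so the $h_k$ are independent. They all vanish at $u^*=(3,2,3,2,1,0,\dots,0)$, whereas

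$$\lambda(u^*)=\tfrac66+\tfrac25+\tfrac64+\tfrac23-6=-\tfrac{73}{30}\ne0 .$$

We can now define the sample. Reindex (2) as $f=L_0+\sum_{k\in J_+}|L_k|-\sum_{k\in J_-}|L_k|$. By (c), a fixed rational linear map provides vectors $u^1,\dots,u^n$ such that $h_k(u^i)$ is the coefficient of $z_i$ in $L_k$, and $2\lambda(u^i)$ is its coefficient in $L_0$. Solving successively for $v_{k+1}$, choose an integer vector $v$ with

$$v_{k+1}-2v_k+v_{k-1}=L_k(0)\qquad(k\in J_+\cup J_-).$$

Put $\Gamma^0_{kl}=(k-l)(v_k-v_l)$ and $u^F=\sum_{i\in F}u^i$. The identity $\min(s,t)=\frac{s+t}2-\frac{|s-t|}2$ gives

$$2\Phi\big(\Gamma^0+\Gamma(u^F)\big)=f(F)+\kappa,\tag{4}$$

where $\kappa$ does not depend on $F$. The tied hits of examples 8 and 9 contribute only to $\kappa$, because $\Gamma(u)$ vanishes on those pairs.

Let $\rho=\lceil n+\|v\|_\infty+\sum_i\|u^i\|_\infty\rceil$ and $\varepsilon=1/(C\rho^2)$, where $C$ is a large absolute integer constant. On example $k$, feature $0$ takes the value $k+\varepsilon^3v_k$, and feature $i\ge1$ takes the value $\varepsilon\xi_k+\varepsilon^2u^i_k$. For the set $F\cup\{0\}$ we have

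$$\delta=\varepsilon^2|F|\,\Xi+2\varepsilon^3\big(\Gamma^0+\Gamma(u^F)\big)+O(\varepsilon^4\rho^2),\qquad \|\delta\|_\infty=O(\varepsilon^2\rho).$$

By (3), (b) and (4),

$$e(F\cup\{0\})=13+\tfrac14\varepsilon^3\big(f(F)+\kappa\big)+O(\varepsilon^4\rho^2).$$

For large $C$ the error is at most $\varepsilon^3/16$. Since $f$ takes integer values, claim 3 follows.

Also $e(F\cup\{0\})=13+O(\varepsilon^2\rho)>12$, while $e(F)=O(\varepsilon\sqrt n)<1$. This gives claim 2. By (a), $e(\{i\})=-\frac32\varepsilon+O(\varepsilon^2\rho)<0$, which is claim 1.

Finally, multiply all entries by their common denominator and translate each feature to make it nonnegative. The claims are preserved. The entries have $O(1+\log\rho)=O(\ell+\log n)$ bits. □

**Proof (of lemma 2):** The proof has four steps.

*Step 1: a potential.* Give each arc the length $|Q|\cdot\text{gain}-1$. A simple cycle has at most $|Q|$ arcs and gain at least $1$, so its length is nonnegative. Let $\varphi(q)$ be the least length of a walk that starts at $q$. It is finite and can be computed in polynomial time. Every arc from $q$ to $q'$ satisfies

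$$|Q|\cdot\text{gain}+\varphi(q')-\varphi(q)\ge1.\tag{5}$$

Thus $|Q|\,c\cdot z+\varphi(q)$ increases at each step, and every run is finite.

*Step 2: stages.* Introduce a Boolean variable, called a *token*, for each state, and two tokens $\alpha,\alpha'$ for each arc. A point of the cube is a pair $(z,U)$, where $U$ is the set of tokens that are on.

A *stage* has a token set, a signature, an offset, a color and a key token. Each state $q$ has one stage. Each arc from $q$ to $q'$ with label $\beta$ has six.

| stage | token set | signature | offset | color | key |
|---|---|---|---|---|---|
| state $q$ | $\{q\}$ | $d(q)$ | $7\varphi(q)$ | 1 | $q$ |
| arc, 1 | $\{q\}$ | $d(q')$ | $7\varphi(q')-6$ | $2+\beta$ | $q$ |
| arc, 2 | $\{q,\alpha\}$ | $d(q')$ | $7\varphi(q')-5$ | 4 | $\alpha$ |
| arc, 3 | $\{\alpha\}$ | $d(q')$ | $7\varphi(q')-4$ | 1 | $\alpha$ |
| arc, 4 | $\{\alpha,\alpha'\}$ | $d(q')$ | $7\varphi(q')-3$ | 2 | $\alpha$ |
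| arc, 5 | $\{\alpha'\}$ | $d(q')$ | $7\varphi(q')-2$ | 1 | $\alpha'$ |
| arc, 6 | $\{\alpha',q'\}$ | $d(q')$ | $7\varphi(q')-1$ | 4 | $\alpha'$ |

The table has two properties. First, the key of a stage lies in the token set of no other stage of the same color. Second, a stage is determined by its token set and signature. Indeed, only the sets $\{q\}$ are shared between stages, and their possible signatures $d(q)$ and $d(q)\pm A_{i(q)}$ are distinct.

A point $(z,U)$ *realizes* a stage if $U$ is its token set and $Az$ is its signature. Such a point is *legal*. Its *level* is $7|Q|\,c\cdot z$ plus the offset. The points that realize state stages are exactly the configurations.

Every legal point other than a terminal configuration has a *successor*, one flip away. From a configuration $(q,z)$, toggle bit $i(q)$ to reach stage 1 of the arc that the program follows. From an arc stage, toggle one token to reach the next stage, where the stage after 6 is the state stage of $q'$. The first kind of move raises the level by at least $1$, by (5). The second kind raises it by exactly $1$.

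We claim that if two legal points are adjacent, then one is the successor of the other.

Suppose they differ in bit $i$ of $z$. Their stages have the same token set, and signatures that differ by $\pm A_i\ne0$. So the token set is some $\{q\}$, and the difference is $\pm A_{i(q)}$ or $\pm2A_{i(q)}$. Pairwise independence forces $i=i(q)$, which excludes the second case. Hence one point is a configuration and the other is its successor.

Suppose they differ in a token. Then they have the same signature, one token set is a pair, and the other is a singleton inside it. By the table, the singleton is the stage just before or just after the pair. This proves the claim.

*Step 3: one equation for each color.* Fix a color $k$. Let $s$ range over its stages, with token sets $U_s$, signatures $\sigma_s$, offsets $\psi_s$ and key variables $t_s$. By the first property of the table, a point realizes a stage of color $k$ if and only if

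$$\sum_st_s=1,\qquad \mathbf 1_U=\sum_st_s\mathbf 1_{U_s},\qquad Az=\sum_st_s\sigma_s .$$

Write the first equation as $E_0=0$, and the coordinates of the others as $E_1=\dots=E_p=0$. All the $E_j$ are integer affine functions.

Let $M=\|A\|_\infty+\max_q\|d(q)\|_\infty+2$, where $\|A\|_\infty$ is the largest $\ell_1$ norm of a row. When $E_0=0$ we have $|E_j|<M$ for all $j$. In that case $\sum_{j\ge1}M^jE_j$ vanishes only if every $E_j$ does. Let $M'$ be an integer larger than the sum of the absolute values of the coefficients of $\sum_{j\ge1}M^jE_j$, including its constant term. Then

$$S_k=M'E_0+\sum_{j\ge1}M^jE_j$$

vanishes exactly at the legal points of color $k$.

*Step 4: the function.* Let $D$ be the Hamming distance from the start, which is affine on the cube. Put

$$H_k=D+C+7|Q|\,c\cdot z+\sum_st_s\psi_s .$$

Choose the integer $C$, the same for all colors, so that $H_k-D\ge1$ on the whole cube. Let $C'$ be an integer upper bound on all the $H_k$, and define

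$$f=-2D+2\sum_{k=1}^4\max\big(0,\,H_k-C'|S_k|\big).$$

For $H\ge0$ we have $2\max(0,H-|S|)=|H+S|+|H-S|-|2S|$. So $f$ has the form (2), and complementing coordinates preserves this form.

At a legal point, $f=2(C+\text{level})>0$. At an illegal point, $f=-2D<0$, and a flip toward the start increases $f$. Both claims of the lemma now follow from step 2.

All the numbers used have polynomial length. Under the final assumption of the lemma, $M=O(1)$ and $p=O(r+|Q|)$, which gives the stated bound on the coefficients. □

### A.2. The Lemmas for Binary Features

**Proof (of lemma 3):** The sum of $p^{-2}$ over the primes is below $1/2$. So more than half of the integers in $[1,4n+1]$ are squarefree, and at least $2n$ of these exceed $1$. For each such integer $t$, the number $\sqrt t-1$ is in the rational span of $\theta_1,\dots,\theta_{4n}$. The square roots of distinct squarefree integers are linearly independent over $\mathbb Q$ (Besicovitch, 1940). Hence some $2n$ of the $\theta_k$ are independent. Their combinations with coefficients in $\{0,\dots,R-1\}$ form a set $\Sigma$ of $R^{2n}$ distinct reals.

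Call an interval $[R^t,R^{t+1})$ with $t\in\mathbb Z$ a *scale*. We claim that a finite set whose positive differences meet at most $s$ scales has at most $R^s$ elements. This is clear for $s=0$. Otherwise let $[R^t,R^{t+1})$ be the highest scale that is met. The set is covered by $R$ half-open intervals of length $R^t$. Within each of them the differences meet at most $s-1$ scales, so the claim follows by induction.

The differences of $\Sigma$ therefore meet at least $2n$ scales. List these scales in increasing order, and take one difference from every second scale. □

**Proof (of lemma 4):** Let $K=4n$. We take $Z=\{a,o\}\cup Y\cup B$, where $a$ and $o$ are single features, $|B|=2K+2$, and $|Y|$ is fixed below. Write $z_i=\mathbf 1[i\in F]$. A *neutral site* is a binary vector listed twice with each label. Its four examples have margin zero for every $F$.

*Gadgets.* A gadget is given by a sign and a family $\mathcal A$ of subsets of $Y\cup B\cup X$, each of which meets $Y$ in at most one feature. Its *center* is a vector that equals a private codeword on $Y$ and is zero elsewhere. For each $A\in\mathcal A$, put a neutral site at the center with the coordinates in $A$ inverted. At the center of a positive gadget, put two examples labeled $+$. At the center of a negative gadget, put one example of each label.

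The codewords are at Hamming distance at least $K+2$ from each other and from zero. Let $\mu(F)=\min_{A\in\mathcal A}|F\cap A|$. All our gadgets will satisfy $\mu\le K+1$.

At a positive center the hit distances are zero and the miss distances are at most $\sqrt\mu$. At a negative center the roles are reversed. Every site outside a gadget, including the control sites defined below, differs from its center in at least $K+1$ coordinates of $Y$. Therefore:

- **(G1)** For every $F$, a gadget contributes at most $\sqrt{\mu(F)}$ to $e(F)$ in absolute value.
- **(G2)** If $Y\subseteq F$, it contributes exactly $\pm\sqrt{\mu(F)}$, according to its sign.

*Fine gadgets.* Let $1\le k\le K$, and let $\chi(F)$ indicate that $F$ meets each of the sets $C_1,\dots,C_r\subseteq X$. Choose $B_k\subseteq B$ of size $k$, and two disjoint sets $B',B''\subseteq B$ of size $k+1$. Take

$$\mathcal A=\{B_k\cup C_1,\dots,B_k\cup C_r,\ B',\ B''\}.$$

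When $Y\cup B\subseteq F$ we have $\mu=k+\chi$, so the gadget contributes $\pm(\sqrt k+\theta_k\chi)$.

A subcube indicator is a difference of two such functions $\chi$, namely

$$\mathbf 1[T\subseteq F]-\mathbf 1[T\subseteq F,\ U\cap F\ne\emptyset].$$

Hence at most $J_1=2nsKR$ fine gadgets together contribute $\mathrm{const}+\sum_j\omega_jg_j(F\cap X)$ whenever $Y\cup B\subseteq F$.

*Gate gadgets.* For a nonempty $T\subseteq B\cup X$, let $\mathcal A$ consist of the singletons of $Y\cup T$. Then $\mu=\mathbf 1[Y\cup T\subseteq F]$. Let $W_1=2J_1(K+1)$, and take $W_1$ such gadgets for each signed monomial of

$$G(F)=\sum_{i\in B}z_i-\sum_{i\in X}z_i+\sum_{i\in X}z_i\prod_{l\in B}z_l .$$

When $Y\subseteq F$ they contribute $W_1G(F)$. By (G1), a unit change of $G$ outweighs any change in the fine gadgets.

There are at most $J=J_1+W_1(|B|+2|X|)$ gadgets, a number independent of $|Y|$. By Hoeffding's inequality, a ball of radius $|Y|/4$ contains at most a fraction $\exp(-|Y|/8)$ of $\{0,1\}^Y$. So the greedy Gilbert–Varshamov choice provides the codewords with $|Y|=O(K+\log J)$.

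*Control sites.* Here we name a vector by its support. Let $W=6J(K+1)$, and place:

- neutral sites at $\emptyset$ and at $\{y\}$ for each $y\in Y$;
- $2W$ examples labeled $+$ at $\{a,o\}$ and at $\{a,o,y\}$ for each $y\in Y$;
- $2W$ examples labeled $-$ at $\{o\}$.

All their hit distances are zero. Every example outside the last two groups vanishes on $a$ and $o$. So the squared miss distances at $\{a,o\}$, $\{a,o,y\}$ and $\{o\}$ are $z_a$, $z_a+\min(z_o,z_y)$ and $\min(z_a,z_o)$ respectively. For every $F$, the control sites thus contribute $W\,P(F)$, where

$$P(F)=z_a+z_az_o+\sum_{y\in Y}\sqrt{z_a+z_oz_y}.$$

By (G1), a change of $P$ by at least $\sqrt2-1>1/3$ outweighs any change in the gadgets.

*The three claims.* On supersets of $Z$ both $P$ and $G$ are constant. This gives claim 1.

If $F$ lacks a feature of $\{a,o\}\cup Y$, add the first missing one, in the order $a$, $o$, $Y$. This raises $P$ by at least $\sqrt2-1$. If $F$ contains all these features, removing one of them lowers $P$ by at least as much. In that case flips in $B\cup X$ leave $P$ unchanged. Adding a feature of $B$ raises $G$ by at least $1$, and removing one lowers $G$ by at least $1$. This gives claim 2.

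For claim 3, suppose $F\subseteq\{a,o\}\cup Y$ and $Y\not\subseteq F$. Then every gadget has $\mu=0$ at $F$ and at all neighbors of $F$. Indeed, such a set cannot meet both $B'$ and $B''$, and it cannot contain $Y\cup T$. By (G1), only $P$ decides which flips from $F$ improve.

It follows that an ascent from $\emptyset$ must add $a$, then $o$, and then the features of $Y$ in some order. After that, as long as $B\not\subseteq F$, adding a feature of $X$ lowers $G$ by $1$. So the only improving flips add features of $B$, and the ascent reaches $Z$.

The required table consists of the coefficients $c_{jk}$ and the codewords. □

### A.3. The Main Results

We use two known completeness theorems.

**Theorem 3** (Elsässer & Tscheuschner, 2011) *Given a graph of maximum degree five with nonnegative integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex.*

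**Theorem 4** (Scheder & Tantow, 2025) *Given a 4-CNF formula in which clause $j$ has weight $2^j$, it is PLS-complete to find an assignment whose satisfied weight cannot be increased by flipping one variable.*

**Proof (of proposition 1):** Each epoch except the last strictly increases $e$. The value $e(F)$ is determined by $F$. It is also determined by $2m$ squared distances, each an integer in $[0,N4^b)$. This gives part 1.

In part 2, twice the score is an integer that starts at $0$ and never exceeds $mN$.

For part 3, $e(w)$ is a fixed semi-algebraic function of the $\binom m2$ squared distances. As $w$ ranges over $[0,1]^N$, their vector ranges over a Minkowski sum of $N$ segments. In fixed dimension, the vertices of such a sum can be listed in polynomial time (Gritzmann & Sturmfels, 1993). By Carathéodory's theorem, the sum is a union of polynomially many simplices spanned by these vertices.

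On one simplex, the statement that $e\ge t$ somewhere is an existential sentence over the reals, with a bounded number of variables and polynomials and with bounded degree. Such sentences can be decided in polynomial time (Renegar, 1992). Binary search on $t$ completes the proof. □

**Proof (of theorem 1):** Given a program, apply lemma 2 and then lemma 1. In the resulting sample, every stable set contains feature $0$, and its other features encode a terminal configuration. There is also exactly one maximal ascent from $\emptyset$. It adds feature $0$ and then follows the run of the program. It remains to supply three programs.

*Part 1.* A *cell* consists of three bits $z_1,z_2,z_3$ and two rows of $A$, namely $z_1-z_2$ and $z_2-z_3$. Its columns $(1,0)$, $(-1,1)$, $(0,-1)$ are pairwise independent and sum to zero. At signature zero the three bits are equal, and we call their common value the value of the cell.

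The instruction "toggle this cell and branch on its old value" takes five states and six arcs. The first state has signature zero and addresses $z_1$. For each outcome $\beta$, two further states toggle $z_2$ and $z_3$ along arcs labeled $\beta$. After them the signature is zero again.

Take $n$ cells, all initially zero. Let $c$ equal $2^{j-1}$ on the first bit of cell $j$, and zero elsewhere. Instruction $j$ toggles cell $j$. On old value $0$ it returns to instruction 1. On old value $1$ it moves to instruction $j+1$, or to a halting state if $j=n$.

Every simple cycle has gain $2^{j-1}-(2^{j-1}-1)=1$, so this is a program. It counts in binary and makes at least $2^n$ steps.

The sample has $1+3n+(5n+1)+12n=20n+2$ features and $O(n)$-bit entries. Every run of *G-flip* lasts at least $2^n/(20n+2)$ epochs. Take $n$ to be a small constant multiple of $\min(N,b)$, and pad with constant features, which are never flipped.

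*Part 2.* We first check membership in PLS. The number $2e(F)-2e(F')$ is a signed sum of 64 square roots of integers. It is an algebraic integer of degree at most $2^{64}$, and its conjugates have absolute value at most $64\cdot2^b\sqrt N$. If it is nonzero, its norm has absolute value at least $1$. Its own absolute value is then at least $2^{-O(b+\log N)}$.

So for a suitable $L=O(b+\log N)$, the integer $\lfloor2^Le(F)\rfloor$ orders the sets exactly as $e$ does. The same norm bound, applied to comparisons with integers, shows that it can be computed in polynomial time.

For hardness, take a graph as in theorem 3. Let $V_v$ consist of the vertex $v$ and its neighbors. For a cut $x\in\{0,1\}^V$, let $y(x)$ be the vector that lists the bits $x_v$ and the pattern indicators

$$y_{v,p}=\mathbf 1\big[x|_{V_v}=p\big],\qquad p\in\{0,1\}^{V_v}.$$

The vectors $y(x)$ are exactly the 0/1 solutions of

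$$\sum_py_{v,p}=1,\qquad \sum_pp_u\,y_{v,p}=x_u\qquad(v\in V,\ u\in V_v).$$

Write this system as $A^0y=d^0$. No column of $A^0$ is zero. Let $c_{v,p}$ be the weight of the edges at $v$ that are cut under $p$, and let $c$ vanish on all other bits. Then $c\cdot y(x)$ is twice the weight of the cut. Call $y_{v,p}$ an *alarm* if moving $v$ improves the cut under the pattern $p$.

Give each coordinate $y_i$ a partner bit $\bar y_i$, and put

$$z=(y,\bar y),\qquad Az=(A^0y,\ y+\bar y).$$

The columns of $A$ are pairwise independent. Coordinate $i$ is *locked* in a state if the signature requires $y_i+\bar y_i\in\{0,2\}$. In that case the state determines both bits, in every configuration. If the signature requires $y_i+\bar y_i=1$, we can *lock* $i$ by toggling $\bar y_i$ and branching on its old value. This reveals $y_i$ and leaves $y$ unchanged.

The root state has signature $(d^0,\mathbf 1)$. The program starts there, with $y=y(0)$ and $\bar y=\mathbf 1-y$. From the root we grow a tree of states. It locks the alarms one by one for as long as they turn out to be zero. If they are all zero, it reaches a halting state.

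If an alarm $y_{v,p}$ turns out to be one, the tree goes on to lock all the coordinates not yet locked in

$$I_v=\{x_v\}\cup\{y_{u,p'}:u\in V_v,\ p'\in\{0,1\}^{V_u}\},$$

branching on each of them. This set has bounded size. Each resulting leaf is of one of two kinds, which can be told apart by checking a bounded number of cases.

- The locked values on $I_v$ agree with no $y(x)$. Then the leaf has no configurations, and we give it no arcs.
- They agree with some $y(x)$. Let $x'$ be $x$ with $v$ moved, and let $\Delta=y(x')-y(x)$. This vector is supported on $I_v$ and is determined by the leaf. It satisfies $A^0\Delta=0$ and $c\cdot\Delta>0$.

To a leaf of the second kind, attach a path that unlocks all the locked coordinates in turn. It toggles $y_i$ if $\Delta_i\ne0$, and toggles $\bar y_i$ otherwise. Each of its arcs is labeled with the locked value, so it applies to every configuration of its state. The final signature is $(d^0,\mathbf 1)$, and the last arc returns to the root.

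The program has $O(|V|^2)$ states. Every simple cycle runs from the root to a leaf and back, with gain $c\cdot\Delta>0$. Every terminal configuration, reachable or not, is in the halting state. Its signature forces $y=y(x)$ for a cut $x$ whose alarms are all zero. Hence every stable set of features yields a locally maximal cut.

*Part 3.* Take a deterministic machine with a binary tape of polynomial length that halts in fewer than $2^p$ steps, where $p$ is polynomial. Store the tape in cells of weight zero, and add a counter of $p$ cells as in part 1.

For each machine state and head position, toggle the scanned cell and branch on its old value. Toggle it again if the machine writes the old symbol back. Then increment the shared counter, using a private copy of the $p$ counter instructions. The exits of this copy on old value $0$ lead to the instructions for the next machine state and head position. Acceptance and rejection each lead to a single state without arcs.

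Every cycle passes through at least one complete increment, and each increment has gain $1$. So this is a program. The counter does not overflow in the run from the start. The output of *G-flip* therefore contains the token of the accepting state exactly when the machine accepts. □

**Proof (of theorem 2):** Suppose each $g_j$ takes integer values in an interval of length at most $R-1$. Since $(R-1)\sum_{l<j}\omega_l<\omega_j$, the sum $\sum_j\omega_jg_j$ orders sets lexicographically by $(g_n,\dots,g_1)$. We use this in both parts.

*Part 1.* We use a doubling construction in the style of Klee and Minty (1972). Let $X$ consist of $n$ blocks of four bits. The *prefix* of block $j$ is the string formed by all earlier blocks. An empty prefix counts both as all zeros and as all ones. Define $g_j$ as follows.

| block $j$ | $g_j$ |
|---|---|
| 0000 | $0$ |
| 1000 | $1$ if the prefix is all ones, and $-1$ otherwise |
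| 1100 | $2$ plus the number of zeros in the prefix |
| 1110 | $4j-1$ if the prefix is all zeros, and $-1$ otherwise |
| 1111 | $4j$ |
| any other | $-1$ |

We claim that, on the first $j$ blocks, every maximal lexicographic ascent from zero ends at all ones and has at least $2^j$ flips. Note that the all-ones string maximizes every $g_l$. For $j=1$, the only maximal ascent goes through the first five rows of the table. For $j>1$, the ascent passes through five phases.

1. Block $j$ is 0000, and no flip in it improves until the prefix is all ones. The prefix makes a maximal ascent, which by induction ends at all ones. The only improving flip then leads to 1000.
2. At 1000, any flip of the prefix lowers $g_j$. The only improving flip leads to 1100.
3. At 1100, the improving flips of the prefix are exactly those that clear a bit. No flip of the block improves until the prefix is all zeros. At that point $g_j=4j-2$, and the only improving flip leads to 1110.
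4. At 1110, the only improving flip leads to 1111.
5. Now $g_j$ is at its maximum and does not depend on the prefix. The prefix makes a second maximal ascent from zero.

The length at least doubles, which proves the claim.

Each $g_j+1$ is a sum of $O(n)$ subcube indicators and takes values in $[0,4n+1]$. Apply lemma 4 to these functions with $R=4n+2$. The sample has $O(n)$ features and $\mathrm{poly}(n)$ examples. Every run of *G-flip* reaches $Z$ and then makes at least $2^n$ further flips. It therefore lasts $2^{\Omega(n)}$ epochs. Padding with zero features covers every large $N$.

*Part 2.* Take a formula as in theorem 4, and let $g_j$ indicate that clause $j$ is satisfied. Splitting according to the first true literal writes $g_j$ as a sum of at most four subcube indicators. Apply lemma 4 with $R=2$ and $s=4$. Every stable set contains $Z$, and its restriction to $X$ is a locally optimal assignment.

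The reduction runs in polynomial time, given a table that depends only on the numbers of variables and clauses. For each input length there are polynomially many such tables, and they can be built into a circuit. The claim now follows from theorem 4. □
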